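# Variable-wise Piecewise Static Policies for Two-stage Robust Packing under Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adjustable robust packing problems with $m$ constraints and $n$ continuous recourse variables, where the non-negative recourse matrix ranges over a convex set. El Housni and Goyal showed that cutting this set into polynomially many pieces barely improves the worst-case guarantee $m$ of a static solution. In their policies, all variables share the same pieces. We ask what happens when each variable has its own $p\ge2$ pieces, not necessarily convex, so that it takes at most $p$ values. We prove that the worst-case ratio between the adjustable optimum and the best such policy is
$$\Theta\Big(1+\frac{\min\{\log n,\ \log\log m\}}{p}\Big).$$
In particular, there is always a fixed plan that loses only a factor $O(\log\log m)$ when the sole recourse is to cancel some of its entries. Once the values are known, the recourse requires one linear program and a rounding step. We prove that suitable values exist, but do not give an efficient algorithm to find them.

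**Keywords** Robust optimization · Finite adaptability · Piecewise static policies

## 1 Introduction

Resources must often be allocated before it is known how much of them each activity will consume. Adjustable robust optimization lets some decisions wait until this information is revealed, and evaluates them in the worst case. A fully adjustable solution may prescribe different quantities in every scenario. It is therefore natural to ask how much is lost by preparing only a few alternatives.

We consider the two-stage problem studied by El Housni and Goyal [7]:
$$z_{\mathsf{AR}}=\sup_{x\ge0,\ Ax\le h}\Big\{c^Tx+\inf_{B\in\mathcal U}\ \sup_{y\ge0}\{d^Ty\mid Ax+By\le h\}\Big\}.\tag{1.1}$$
Here $c,d,h\ge0$, the matrix $A$ is arbitrary, and $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is compact, convex and down-monotone. We assume $0<z_{\mathsf{AR}}<\infty$. We do not require $\mathcal U$ to be full-dimensional.

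A static solution uses one vector $y$ for all $B$. Bertsimas et al. [6] characterize its performance by a measure of non-convexity $\rho(\mathcal U)$. This measure equals $m$ for the diagonal set
$$\Big\{\mathsf{diag}(b)\ \Big|\ b\ge0,\ \sum_{j=1}^m b_j\le1\Big\}.\tag{1.2}$$
Awasthi et al. [2] prove that static solutions give an $O(\log n\log(m+n))$-approximation if each constraint describing $\mathcal U$ involves a single row or a single column. They also show that (1.1) is $\Omega(\log n)$-hard to approximate.

A piecewise static, or finitely adaptable, policy covers $\mathcal U$ by pieces $\mathcal U_1,\dots,\mathcal U_p$ and prepares one vector for each (see Bertsimas and Caramanis [4], Hanasusanto et al. [9]). Kedad-Sidhoum et al. [12] study convergence as $p$ grows, and Kurtz [13] bounds the number of vectors needed for integer recourse. The work closest to ours is [7]. It bounds the performance of a convex cover by $\max_i\rho(\mathcal U_i)$. It then shows that, for fixed $\epsilon>0$ and large $m$, this quantity exceeds $m^{1-\epsilon}$ for every convex cover of (1.2) with polynomially many pieces.

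These results count whole recourse vectors. However, what must be prepared is often a short list of options for each activity, such as an order that can be placed or cancelled. Rules that partition the uncertainty set separately for each variable are used for binary recourse (Bertsimas and Georghiou [5]). Cancellation is a standard form of recovery for 0–1 problems (see Beck et al. [3]). In those settings the possible values are dictated by the model. To our knowledge, the loss from restricting each continuous variable of (1.1) to a few freely chosen values has not been studied.

### 1.1 Our contributions

We call a feasible policy $(x,y(\cdot))$ a *$p$-level policy* if each function $B\mapsto y_j(B)$ takes at most $p$ values on $\mathcal U$. Equivalently, each variable is static on its own $p$ pieces, which need not be convex. Let $z_p$ be the supremum of $c^Tx+\inf_B d^Ty(B)$ over these policies. Let $\alpha(m,n,p)$ be the supremum of $z_{\mathsf{AR}}/z_p$ over all instances of (1.1) with at most $m$ constraints and at most $n$ recourse variables.

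Our main result is that, for all $m\ge4$, $n\ge1$ and $p\ge2$,
$$\alpha(m,n,p)=\Theta\Big(1+\frac{\min\{\log n,\ \log\log m\}}{p}\Big),$$
with absolute constants. When $n$ is unrestricted, two pieces per variable therefore give the ratio $\Theta(\log\log m)$. Moreover, $\Theta(\log\log m)$ pieces per variable are necessary and sufficient for a constant ratio. Convexity of $\mathcal U$ is essential: without it, a constant ratio can require $\Omega(\log m)$ pieces per variable (Example 2).

A $p$-level policy also gives a piecewise static policy in the sense of [7]. Its convex pieces are $\{B\in\mathcal U\mid Ax+Bv\le h\}$, where $v$ ranges over the at most $p^n$ vectors used. Thus a good piecewise static policy may need many pieces, but all its static solutions can be taken among the vertices of one box.

The main step of the upper bound is a fixed point argument. It balances, for every variable, the chance that its level is too high against the chance that it is too low. We combine it with randomized rounding [15] and with a minimax and majority argument in the style of Nikishin's theorem [14] and of boosting [8].

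The lower bound uses products of randomly permuted harmonic vectors. Such vectors appear in Example 2 of [7], and as equal-revenue distributions in auction theory [10]. We arrange them using perfect hashing, as in color-coding [1]. The idea of using many constraints, any few of which are compatible, is borrowed from the construction of pathological submeasures [11].

**Outline.** Section 2 reduces the problem to a normalized form and gives two examples. Section 3 proves the upper bound, and Section 4 proves the matching lower bound.

## 2 Preliminaries: the normalized problem

We write $\log$ for the binary logarithm, $e$ for the all-ones vector, and $H_q=1+\frac12+\dots+\frac1q$. For $y\ge0$ and $J\subseteq[n]$, let $y(J)=\sum_{j\in J}y_j$, $|y|=y([n])$ and $J^c=[n]\setminus J$. For $B\ge0$ and $u\ge0$, define
$$P(B)=\{y\ge0\mid By\le e\},\qquad \mathsf{LP}(B,u)=\max\{|y|\mid y\in P(B),\ y\le u\}.$$

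**Definition 1 (Normalized instance)** A normalized instance consists of a convex set $\mathcal U$ of non-negative matrices and a number $z>0$ such that every $P(B)$, $B\in\mathcal U$, contains a vector with $|y|\ge z$. A policy chooses $y(B)\in P(B)$, and its value is $\inf_B|y(B)|$.

**Lemma 1** *Let $\alpha\ge1$. Suppose that every normalized instance with at most $m$ rows and $n$ columns has a $p$-level policy of value at least $z/\alpha$. Then $\alpha(m,n,p)\le\alpha$.*

The proof is a rescaling, with some care for exhausted resources. It is given in Appendix A.

We use convexity through the following observation. For non-negative matrices $B^s$ and weights $w_s\ge0$,
$$y\in P\Big(\sum_s w_sB^s\Big)\quad\Longrightarrow\quad w_sy\in P(B^s)\ \text{ for all } s.\tag{2.1}$$

**Definition 2 (Blocking)** A matrix $B$ *blocks* $J\subseteq[n]$ *at cost* $s$ if $y(J)\le s$ for all $y\in P(B)$.

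**Lemma 2** *If $\mathsf{LP}(B,u)\le s$, then $B$ blocks at cost $2s$ a set $J$ with $u(J^c)\le2s$.*

*Proof* By duality, there are $\mu,\sigma\ge0$ with $B^T\mu+\sigma\ge e$ and $e^T\mu+u^T\sigma\le s$. Let $J=\{j\mid\sigma_j\le1/2\}$. For $y\in P(B)$, we have $y(J)\le2\mu^TBy\le2s$. Also, $u(J^c)\le2u^T\sigma\le2s$. □

In both examples below, $d=h=e$ and there is no first stage.

**Example 1.** For the diagonal set (1.2), the adjustable value is $m^2$ and the static value is $m$. Set $y_j=m/2$ if $b_j\le2/m$, and $y_j=0$ otherwise. Fewer than $m/2$ entries are cancelled. Hence this 2-level policy has value at least $m^2/4$.

**Example 2.** Consider the non-convex set of matrices $\mathsf{diag}(\pi(1),\dots,\pi(m))$, where $\pi$ is a permutation of $[m]$. The adjustable value is $H_m$. For uniformly random $\pi$, a level $\tau>0$ of variable $j$ is feasible with probability at most $1/(m\tau)$. Each level therefore contributes at most $1/m$ in expectation, and every $p$-level policy has value at most $p$.

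## 3 Structural results on $p$-level policies

Throughout this section, we fix a normalized instance with $m$ rows and $n$ columns, an integer $p\ge2$, and a target value $\delta>0$. We first give two conditions under which the target can be met. We then show that, if both fail, some scenario has a small optimal value.

### 3.1 Two rounding rules

Let $\Lambda=6\ln(4m)$ and $\beta_j(B)=\max_iB_{ij}$. For a positive vector $t$, define $t^B$ by
$$t^B_j=\begin{cases}t_j&\text{if }t_j\beta_j(B)\le1/\Lambda,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3** *There is a $p$-level policy of value at least $\delta$ in each of the following cases.*

*(a) Some probability vector $\nu$ satisfies $\mathsf{LP}(B,2^{p+10}\delta\nu)\ge128\delta$ for all $B\in\mathcal U$.*

*(b) Some positive vector $t$ satisfies $\mathsf{LP}(B,t^B)\ge8\delta$ for all $B\in\mathcal U$.*

*Proof* (a) Let $t=64\delta\nu$, and give variable $j$ the levels $0,t_j,2t_j,\dots,2^{p-2}t_j$. Given $B$, solve the linear program and round its solution $y$ down to these levels. The result $\hat y$ lies in $P(B)$. The upper bound on $y_j$ is $64$ times its top level, so $y_j\le t_j+64\hat y_j$. Summing over $j$ gives $128\delta\le64\delta+64|\hat y|$, that is, $|\hat y|\ge\delta$.

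(b) Give variable $j$ the levels $0$ and $t_j$, and fix $B$. If $t_j^B\ge\delta$ for some $j$, use variable $j$ alone. Otherwise, take $y\in P(B)$ with $y\le t^B$ and $|y|=8\delta$. Independently for each $j$, let $Y_j=t_j$ with probability $y_j/(2t_j)$, and $Y_j=0$ otherwise.

For each row $i$, the quantity $\Lambda(BY)_i$ is a sum of independent $[0,1]$-valued variables with total mean at most $\Lambda/2$. The Chernoff bound gives
$$\Pr[(BY)_i>1]\le \exp(-\Lambda/6)=1/(4m).$$
Moreover, $|Y|$ has mean $4\delta$ and variance at most $\sum_jt_jy_j/2\le4\delta^2$. By Chebyshev's inequality, $\Pr[|Y|<\delta]\le4/9$. Hence, with probability at least $11/36$, we have both $Y\in P(B)$ and $|Y|\ge\delta$. Let $y(B)$ be such an outcome. □

### 3.2 Consequences of the failure of both rules

We begin by showing that, if rule (a) fails, almost all of any given weight can be blocked.

**Lemma 4** *Suppose that condition (a) fails. For every $u\ge0$ and every integer $k\ge1$, some $B\in\mathcal U$ blocks at cost $512k\delta$ a set $J$ with $u(J^c)\le2^{-pk/2}|u|$.*

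*Proof* Let $\mathcal J$ be the finite family of sets that some matrix in $\mathcal U$ blocks at cost $256\delta$. By Lemma 2, for every probability vector $\nu$ there is $J\in\mathcal J$ with $2^{p+10}\delta\,\nu(J^c)\le256\delta$, that is, $\nu(J^c)\le2^{-p-2}$. By the minimax theorem, there is a distribution on $\mathcal J$ under which each $j$ is missed with probability at most $2^{-p-2}$.

Draw $J_1,\dots,J_k$ independently from this distribution, with blocking matrices $B^1,\dots,B^k$. Let $J$ consist of the columns that lie in at least $k/2$ of these sets. Then
$$\Pr[j\notin J]\le2^k(2^{-p-2})^{k/2}=2^{-pk/2}.$$
Fix an outcome with $u(J^c)\le2^{-pk/2}|u|$, and let $B=\frac1k\sum_sB^s\in\mathcal U$. For $y\in P(B)$, (2.1) gives $y(J_s)\le256k\delta$. Therefore, $y(J)\le\frac2k\sum_sy(J_s)\le512k\delta$. □

The next lemma removes the dependence on $n$. Outside a blocked set, it bounds all feasible solutions by one vector of total weight $O(\delta\log^2(2m))$. Define
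$$K=\lceil\log(32m\Lambda)\rceil,\qquad Q=2^{K+2},\qquad\Gamma=384\Lambda H_Q=O(\log^2(2m)).$$

**Lemma 5 (Balancing the levels)** *Suppose that condition (b) fails. Then there are $B\in\mathcal U$, $J\subseteq[n]$ and $u\ge0$ with $|u|\le\Gamma\delta$ such that every $y\in P(B)$ satisfies*
$$y(J)\le102\delta\qquad\text{and}\qquad y_j\le u_j\quad\text{for all }j\notin J.$$

*Proof* *Step 1: classifying the columns.* For $\xi\in\{0,\dots,K\}^n$, let $t_j(\xi)=32\delta\,2^{-\xi_j}$. Write $t=t(\xi)$. Since (b) fails, we can fix $B=B(\xi)\in\mathcal U$ with $\mathsf{LP}(B,t^B)<8\delta$.

By Lemma 2, $B$ blocks at cost $16\delta$ a set $J_0$ with $t^B(J_0^c)\le16\delta$. It also blocks $\{j\mid\beta_j(B)>m/\delta\}$ at cost $\delta$, because every $y\in P(B)$ satisfies $\sum_j\beta_j(B)y_j\le e^TBy\le m$. Let $J(\xi)$ be the union of these two sets. It is blocked at cost $17\delta$.

Split the remaining columns into *free* and *capped* ones:
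$$F(\xi)=\{j\notin J(\xi)\mid t_j\beta_j(B)\le1/\Lambda\},\qquad C(\xi)=\{j\notin J(\xi)\mid t_j\beta_j(B)>1/\Lambda\}.$$
We have
$$\sum_{j\in F(\xi)}t_j(\xi)\le16\delta.\tag{3.1}$$
If $\xi_j=0$, then $t_j=32\delta$, so $j\notin F(\xi)$ by (3.1). If $\xi_j=K$, then $t_j\le\delta/(m\Lambda)$. Since $\beta_j(B)\le m/\delta$ outside $J(\xi)$, in this case $j\notin C(\xi)$.

*Step 2: balancing.* For $\theta\in[0,K]^n$, let $Z$ have independent coordinates $Z_j\in\{\lfloor\theta_j\rfloor,\lceil\theta_j\rceil\}$ with $\mathbb EZ_j=\theta_j$. Define
$$V_j(\theta)=\Pr[j\in C(Z)]-\Pr[j\in F(Z)].$$
The map $V$ is continuous. By Step 1, $V_j\ge0$ when $\theta_j=0$, and $V_j\le0$ when $\theta_j=K$.

Consider the map that sends $\theta$ to the projection of $\theta+V(\theta)$ onto $[0,K]^n$. By Brouwer's theorem, it has a fixed point. The boundary signs force $V(\theta)=0$ at that point. Fix this $\theta$, and put
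$$\eta_j=\Pr[j\in C(Z)]=\Pr[j\in F(Z)],\qquad\tau_j=32\delta\,2^{-\lfloor\theta_j\rfloor}.$$
Since $\tau_j/2\le t_j(Z)\le\tau_j$, taking expectations in (3.1) gives
$$\sum_j\tau_j\eta_j\le32\delta.\tag{3.2}$$

*Step 3: sampling.* Take independent copies $Z',Z'',Z^1,Z^2,\dots$ of $Z$. Let
$$J=J(Z')\cup J(Z''),\qquad\kappa_j=\min\{s\ge1\mid j\in C(Z^s)\}.$$
Then $\Pr[j\notin J]=4\eta_j^2$. In particular, columns with $\eta_j=0$ lie in $J$ almost surely. For the other columns, $\kappa_j$ is independent of $J$ and has mean $1/\eta_j$. By (3.2),
$$\mathbb E\sum_{j\notin J}\tau_j\kappa_j=4\sum_j\tau_j\eta_j\le128\delta.$$
Fix an outcome in which the sum is at most $128\delta$. Since $\tau_j\ge32\delta\,2^{-K}$, we have $\kappa_j\le Q$ for all $j\notin J$. Consider the convex combination
$$B=\frac13B(Z')+\frac13B(Z'')+\sum_{s=1}^Q\frac{B(Z^s)}{3sH_Q}\in\mathcal U.$$
Let $y\in P(B)$. By (2.1), $y(J)\le2\cdot3\cdot17\delta=102\delta$.

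For $j\notin J$ and $s=\kappa_j$, (2.1) gives $y_j\beta_j(B(Z^s))\le3sH_Q$. Since $j\in C(Z^s)$, we also have $\beta_j(B(Z^s))>1/(\Lambda\tau_j)$. Hence
$$y_j\le u_j:=3\Lambda H_Q\tau_j\kappa_j.$$
Setting $u_j=0$ on $J$, we obtain $|u|\le384\Lambda H_Q\delta=\Gamma\delta$. □

### 3.3 Performance of $p$-level policies

**Theorem 1** *Let $p\ge2$ and $k=1+\lfloor\frac2p\log\min\{n,\Gamma\}\rfloor$. Every normalized instance has a $p$-level policy of value at least $z/(1231k)$, given by one of the rules of Lemma 3. Consequently, $\alpha(m,n,p)\le1231k$.*

*Proof* Let $\delta=z/(1231k)$, and suppose that both conditions of Lemma 3 fail. Note that $2^{-pk/2}\min\{n,\Gamma\}<1$.

If $n\le\Gamma$, apply Lemma 4 with $u=e$. The set $J^c$ has fewer than one element, so some $B\in\mathcal U$ blocks $[n]$ at cost $512k\delta<z$. This contradicts Definition 1.

If $n>\Gamma$, take $B^0,J^0,u$ from Lemma 5. Apply Lemma 4 to $u$ to obtain $B^1$ and $J^1$ with $u([n]\setminus J^1)\le\delta$. For $y\in P\big((B^0+B^1)/2\big)$, the vector $y/2$ lies in both $P(B^0)$ and $P(B^1)$. Summing it over $J^0$, over $J^1$, and over the remaining columns gives
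$$|y|/2\le102\delta+512k\delta+\delta\le615k\delta.$$
Thus $|y|<z$ for every such $y$, which is again a contradiction.

The last claim follows from Lemma 1, since $k$ is non-decreasing in $m$ and $n$. □

Once $\delta$ and the vector $\nu$ or $t$ are known, the policy is evaluated at $B$ by solving one linear program and rounding. Under rule (b), fewer than four rounding attempts are needed on average.

## 4 Lower bound for $p$ pieces per variable

We now show that Theorem 1 is tight. Example 2 does not survive convexification, because the average of its scenarios has optimal value less than $2$. We repair it by placing different permutations along different axes of a grid. Their product then satisfies several scenarios at once.

**Theorem 2** *There is an absolute constant $N_0$ such that, for all integers $N\ge N_0$ and $p\ge1$, some instance of (1.1) with $n\le2^{7N}$ and $m\le2^{2^{8N}}$ satisfies*
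$$z_p\le5\qquad\text{and}\qquad z_{\mathsf{AR}}\ge\frac N{24p}.$$

We first strengthen Example 2 to allow arbitrary scaling. A *profile* on a set $L$ of size $q$ is a probability vector $f(j)=1/(H_q\pi(j))$, where $\pi:L\to[q]$ is a bijection. Given finite sets $T_j\subset(0,\infty)$, let $\lfloor v\rfloor_j$ be the largest element of $T_j\cup\{0\}$ that is at most $v$. Define
$$\gamma_T(f)=\sup_{\lambda>0}\frac1\lambda\sum_{j\in L}\lfloor\lambda f(j)\rfloor_j\in[0,1].$$
This measures the fraction of a multiple of $f$ that can survive rounding down.

**Lemma 6** *If each $T_j$ has at most $p$ elements and $\pi$ is uniformly random, then $\mathbb E\,\gamma_T(f)\le5p/H_q$.*

The proof is given in Appendix B. In the construction below, $N$ is sufficiently large, independently of $p$.

**Columns.** Let $M=2^{8N}$, and call the elements of $[M]$ *colors*. Fix a family $\mathcal G$ of at most $\lceil6N^2\exp(N)\rceil$ maps $g:[M]\to[N]$ such that every set of at most $N$ colors is mapped injectively by some $g\in\mathcal G$. Such a family exists by a union bound over at most $M^N$ sets. Indeed, a random map is injective on a given $N$-set with probability $N!/N^N\ge\exp(-N)$.

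A *shape* is a vector $\ell\in\mathbb Z_+^N$ with $\sum_i\ell_i\le2N$. There are $\binom{3N}N\le8^N$ shapes. For each $g\in\mathcal G$, each shape $\ell$ and each $r\in[N^5]$, create a separate grid of columns
$$[2^{\ell_1}]\times\dots\times[2^{\ell_N}].$$
The total number of columns is $n\le|\mathcal G|\,8^NN^5\,4^N\le2^{7N}$.

**Profiles.** For each color $a$ and each grid $(g,\ell,r)$, independently draw a uniformly random profile on $[2^{\ell_{g(a)}}]$. The *$a$-lines* of this grid are its lines parallel to axis $g(a)$. Each such line $L$ carries a copy $f_{a,L}$ of the drawn profile. For each color $a$, the $a$-lines of all the grids partition $[n]$.

A *configuration* is a triple $(g,\ell,I)$ such that $g\in\mathcal G$ is injective on the set of colors $I$, and the shape $\ell$ vanishes outside $g(I)$. It defines a probability vector $\nu$ on the columns as follows. Choose $r$ uniformly. Then choose a point of the grid $(g,\ell,r)$ with independent coordinates, where coordinate $g(a)$ follows the profile of $a$ for each $a\in I$. The other coordinates have only one possible value.

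For $a\in I$ and an $a$-line $L$, the restriction of $\nu$ to $L$ is $\nu(L)f_{a,L}$. The number $\nu(L)$ does not depend on the profiles of color $a$.

**Level systems.** Let $D=\{2^i\mid i\in\mathbb Z,\ -7N\le i\le2\}$. Let $\mathcal T$ consist of all families $T=(T_j)_{j\in[n]}$ of subsets of $D$ with at most $p$ elements each. Then $|\mathcal T|\le2^{(7N+3)n}$.

Call a color $a$ *good for $T$* if every configuration $(g,\ell,I)$ with $a\in I$ satisfies
$$\sum_{a\text{-lines }L}\nu(L)\,\gamma_T(f_{a,L})\le\frac{6p}{H_q},\qquad\text{where }q=2^{\ell_{g(a)}}.\tag{4.1}$$

**Lemma 7** *The profiles can be chosen so that every $T\in\mathcal T$ has a good color.*

*Proof* Fix $T$, a configuration, and a color $a\in I$. Condition on the profiles of all colors other than $a$. Then $H_q$ times the left side of (4.1) is an average of $N^5$ independent variables, one for each $r$. They lie in $[0,H_q]\subseteq[0,2N]$, and each has mean at most $5p$ by Lemma 6. By Hoeffding's inequality, (4.1) fails with conditional probability at most
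$$\varepsilon=\exp\big(-2N^5/(2N)^2\big)=\exp(-N^3/2).$$

Suppose that no color is good for $T$, and let $s=\lfloor M/N\rfloor$. Each configuration contains at most $N$ colors. We can therefore choose, one after another, pairs $(a_k,(g_k,\ell^k,I_k))$ for $k=1,\dots,s$ that violate (4.1) and satisfy
$$a_k\in I_k\setminus(I_1\cup\dots\cup I_{k-1}).$$
Consider any fixed sequence satisfying this last condition. The first $k-1$ violation events do not depend on the profiles of $a_k$. Hence all $s$ violations occur with probability at most $\varepsilon^s$.

There are at most $N|\mathcal G|8^N(M+1)^N=2^{O(N^2)}$ choices for each pair. Thus $T$ has no good color with probability at most $(2^{O(N^2)}\varepsilon)^s\le2^{-s}$. Since $s>(7N+3)n$, a union bound over $\mathcal T$ completes the proof. □

*Proof of Theorem 2.* Fix profiles as in Lemma 7, and choose a good color $a(T)$ for every $T\in\mathcal T$. Call $S\subseteq[n]$ *$T$-admissible* if, with $a=a(T)$,
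$$f_{a,L}(S\cap L)\le2\gamma_T(f_{a,L})\qquad\text{for every $a$-line }L.$$

Index the rows by the pairs $(T,S)$ with $T\in\mathcal T$ and $S\subseteq[n]$. Their number is $m\le2^{(7N+4)n}\le2^{2^{8N}}$. Let $B^T$ be the matrix whose row $(T,S)$ is the indicator vector of $S$ for each $T$-admissible $S$, and whose other rows are zero. (In this proof, the superscript $T$ is an index.) Set $A=0$, $c=0$, $d=e$, $h=e$ and
$$\mathcal U=\Big\{B\ \Big|\ 0\le B\le\sum_{T\in\mathcal T}w_TB^T\text{ for some probability vector }w\Big\}.$$
This set is compact, convex and down-monotone.

*Every $p$-level policy has value at most 5.* Round the levels of the policy down to $D\cup\{0\}$. The nonzero rounded levels form a system $T\in\mathcal T$. Let $a=a(T)$, let $y$ be the decision of the policy in scenario $B^T$, and let $\hat y$ be its rounded version.

Consider an $a$-line $L$ with $\hat y(L)>0$, and write $f=f_{a,L}$. Let $\lambda>0$ be a median of the ratios $\hat y_j/f(j)$, weighted by $\hat y_j$. Each of the sets
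$$S_L=\{j\in L\mid\hat y_j\ge\lambda f(j)\},\qquad S'_L=\{j\in L\mid\hat y_j\le\lambda f(j)\}$$
then carries at least half of $\hat y(L)$. For $j\in S'_L$, we have $\hat y_j\le\lfloor\lambda f(j)\rfloor_j$, because $\hat y_j\in T_j\cup\{0\}$. Therefore,
$$\lambda f(S_L)\le\hat y(L)\le2\hat y(S'_L)\le2\lambda\gamma_T(f).$$
It follows that $S=\bigcup_LS_L$ is $T$-admissible. Feasibility in row $(T,S)$ gives $|\hat y|\le2\hat y(S)\le2$.

In particular, no entry of $\hat y$ equals $4$. Hence $y_j\le2\hat y_j+2^{-7N}$ for every $j$, and $|y|\le5$. This proves $z_p\le5$.

Every column must be nonzero in some $B^T$, since otherwise static solutions of arbitrarily large value would exist. The average of the matrices $B^T$ therefore has a bounded feasible region, so $z_{\mathsf{AR}}<\infty$.

*Every scenario has a solution of value $N/(24p)$.* Let $B\le\sum_Tw_TB^T$, and define
$$w(a)=\sum_{T:\,a(T)=a}w_T,\qquad I=\{a\mid w(a)\ge1/N\}.$$
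The set $I$ has at most $N$ elements, so some $g\in\mathcal G$ is injective on it. Put $\ell_{g(a)}=\lceil Nw(a)\rceil$ for $a\in I$, and set the other entries of $\ell$ to zero. Then $\sum_i\ell_i\le2N$, so $(g,\ell,I)$ is a configuration. Let $\nu$ be its probability vector.

The entry of $B\nu$ in row $(T,S)$ is zero unless $S$ is $T$-admissible. In that case it is at most $w_T\nu(S)$. Let $a=a(T)$. If $a\notin I$, this entry is at most $1/N$. If $a\in I$, then admissibility, (4.1) and the bound $H_{2^i}\ge i/2$ give
$$\nu(S)=\sum_{a\text{-lines }L}\nu(L)f_{a,L}(S\cap L)\le\frac{12p}{H_q}\le\frac{24p}{Nw(a)}.$$
Since $w_T\le w(a)$, the entry is at most $24p/N$ in both cases. Thus $N\nu/(24p)\in P(B)$. □

Combining the two bounds gives our main result.

**Theorem 3 (Main result)** *There are absolute constants $c_1,c_2>0$ such that, for all integers $m\ge4$, $n\ge1$ and $p\ge2$,*
$$c_1\Big(1+\frac{\min\{\log n,\log\log m\}}p\Big)\le\alpha(m,n,p)\le c_2\Big(1+\frac{\min\{\log n,\log\log m\}}p\Big).$$

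*Proof* The upper bound follows from Theorem 1, since $\log\Gamma=O(\log\log m)$ for $m\ge4$.

For the lower bound, note that $\alpha(m,n,p)\ge1$, and let $N=\lfloor\frac18\min\{\log n,\log\log m\}\rfloor$. If $N<N_0$, this trivial bound suffices. Otherwise, Theorem 2 gives $\alpha(m,n,p)\ge\max\{1,N/(120p)\}$. □

## 5 Conclusions

We have determined, up to absolute constants, the worst-case performance of policies with $p\ge2$ pieces per variable in two-stage robust packing under convex uncertainty. The barrier of [7] is a consequence of making all variables share their pieces. When each variable has two pieces of its own, the worst-case loss is only doubly logarithmic in the number of constraints.

Our proof does not find the levels efficiently, and the hardness result of [2] is an obstacle to finding them together with their guaranteed value. It would be useful to identify uncertainty sets for which this can be done. We also leave open the best ratio when the pieces of each variable must themselves be convex.

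## A Proof of Lemma 1

Fix $x\ge0$ with $r=h-Ax\ge0$, and let $v<\infty$ be its second-stage value in (1.1). It suffices to show that $z_p\ge(c^Tx+v)/\alpha$. If $v=0$, take $y\equiv0$. Otherwise, fix $0<z<v$ and $\epsilon>0$ with $(1-\epsilon)v>z$.

By averaging finitely many matrices, choose $B^\circ\in\mathcal U$ whose support contains the support of every matrix in $\mathcal U$. Call column $j$ *unusable* if $B^\circ_{ij}>0$ for some $i$ with $r_i=0$.

For each $B\in\mathcal U$, the scenario $(1-\epsilon)B+\epsilon B^\circ$ has a feasible recourse $y$ with $(1-\epsilon)d^Ty\ge z$. This vector vanishes on the unusable columns, and $(1-\epsilon)y$ is feasible for $B$.

Delete the unusable columns, the columns with $d_j=0$, and the rows with $r_i=0$. The remaining columns vanish in the deleted rows throughout $\mathcal U$. Some column remains because $z>0$, and some row remains because $v<\infty$.

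Replacing $B_{ij}$ by $B_{ij}/(r_id_j)$ and $y_j$ by $d_jy_j$ now gives a normalized instance with parameter $z$. Its $p$-level policy transforms back to a $p$-level policy for (1.1). Since $c^Tx\ge0$,
$$z_p\ge c^Tx+z/\alpha\ge(c^Tx+z)/\alpha.$$
Letting $z$ tend to $v$ completes the proof. □

## B Proof of Lemma 6

Rescaling $\lambda$ gives
$$H_q\gamma_T(f)=\sup_{\lambda>0}\frac1\lambda\sum_{j\in L}\lfloor\lambda/\pi(j)\rfloor_j.$$
We have $\lfloor v\rfloor_j\le\sum_{\tau\in T_j}\tau\mathbf 1[\tau\le v]$. Split the levels into $p$ families, each containing at most one level $\tau_j$ for each $j$. It suffices to prove $\mathbb E\sup_\lambda G(\lambda)\le5$ for one such family, where
$$G(\lambda)=\sum_j\frac{\tau_j}\lambda\,\mathbf 1\Big[\pi(j)\le\frac\lambda{\tau_j}\Big]$$
and the sum has at most $q$ terms.

The $j$-th event has probability at most $\lambda/(q\tau_j)$, and it is impossible if $\tau_j>\lambda$. In particular, $\mathbb EG(\lambda)\le1$.

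The events are pairwise non-positively correlated. Indeed, for $j\ne j'$ and integers $1\le a\le b\le q$,
$$\Pr[\pi(j)\le a,\ \pi(j')\le b]=\frac{a(b-1)}{q(q-1)}\le\frac{ab}{q^2}.$$
Consequently,
$$\sum_{k\in\mathbb Z}\operatorname{Var}G(2^k)\le\sum_j\ \sum_{k:\,2^k\ge\tau_j}\frac{\tau_j}{q\,2^k}\le2.$$
By Jensen's inequality,
$$\mathbb E\sup_kG(2^k)\le1+\mathbb E\Big(\sum_k\big(G(2^k)-\mathbb EG(2^k)\big)^2\Big)^{1/2}\le1+\sqrt2.$$
Finally, $\lambda G(\lambda)$ is non-decreasing, so $G(\lambda)\le2G(2^k)$ for $2^{k-1}<\lambda\le2^k$. Hence $\mathbb E\sup_\lambda G(\lambda)\le2(1+\sqrt2)<5$. □
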